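\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]

\title{Strategic Facility Location with Random Liars:\\ A Sharp Threshold at One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study facility location in arbitrary metric spaces when only some of the $n$ clients are willing to lie. One of $m$ given facilities must be chosen, without payments, to minimize the total distance to the clients. The locations are worst-case, but each client is strategic independently with a known probability $\alpha$, and is otherwise truthful. We require exact incentive compatibility at every location profile, in expectation over which other clients are strategic. For $\alpha=1$ this is strategyproofness, and the best approximation ratio is $3-2/n$.

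We prove that asymptotic optimality has a sharp threshold at $\alpha=1/2$. For every fixed $\alpha<1/2$, we give a randomized incentive compatible mechanism with ratio $1+O(\log m/\sqrt n)$ in every metric space. For $\alpha>1/2$, every incentive compatible mechanism has ratio at least $2\alpha-o(1)$, even with two facilities. Our mechanism lets strategic clients identify themselves, draws two finalists with a differentially private algorithm, and holds a runoff in which the votes of the other clients count \emph{negatively}. For $\alpha<1/2$, the same runoff turns any sufficiently private algorithm with finitely many outcomes into an exactly incentive compatible mechanism, for arbitrary preferences. For line metrics, we show that the optimal ratio tends to $\max\{1,2\alpha\}$ for every $\alpha$, and that it is attained in dominant strategies.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Mechanism Design without Money, Incentive Compatibility, Differential Privacy

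\section{Introduction}

In strategic facility location, $n$ clients and $m$ possible facilities lie in a metric space, and we want the facility with the smallest total distance to the clients. The same model describes an election in which each voter prefers nearby candidates. The locations of the clients are private. If every client lies whenever it helps, then little can be done in general metric spaces. Deterministic strategyproof mechanisms have approximation ratio $\Omega(n)$ \cite{SV02,AFPT09}, and randomized ones cannot improve on the ratio $3-2/n$ of a random dictator (see \cite{AP17} and Theorem~\ref{thm:dominant}).

Gruszecki and Anshelevich \cite{GA26} pointed out that many people answer sincerely whatever the rules are, and proposed a model in which only $k$ of the clients are strategic. They studied the mechanism $GM^*$, which picks the best facility for the reported locations. For $k<n/2$, its Nash equilibria are within a factor $\frac{n+2k}{n-2k}$ of optimal. On a line, its strong equilibria are within a factor $\min\{3,\frac{n+k}{n-k}\}$. Both bounds are essentially tight, so a constant fraction of liars causes a constant loss. A nearly optimal Nash equilibrium also exists, but in it the liars all report one facility that is computed from everybody's true location.

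This leaves open how much the sincere clients are worth to a designer. Can a mechanism be nearly optimal with a constant fraction of liars, and also give each liar a best response that needs no knowledge of where anyone else is? We answer this question when sincerity is a \emph{rate} in the population: an adversary places the clients, and each client then turns out to be strategic with a known probability $\alpha$. The answer is yes if $\alpha<1/2$ and $\log m=o(\sqrt n)$, and no if $\alpha>1/2$. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcc}
\hline
Metric & Rate of liars & Upper bound & Lower bound\\
\hline
General & $\alpha<1/2$ & $1+O(\sqrt k\,\log m/n)$ & $1+\Omega(\sqrt{k\log m}/n)$\\
General & $\alpha>1/2$ & $3-2/n$ \cite{AP17} & $2\alpha-o(1)$\\
Line & $\alpha\le 1/2$ & $1+O(\sqrt k/n)$ & $1+\Omega(\sqrt k/n)$\\
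Line & $\alpha>1/2$ & $2\alpha+o(1)$ & $2\alpha-o(1)$\\
\hline
\end{tabular}
\caption{The best ratio of an incentive compatible mechanism when $\alpha$ is known. Here $k=\alpha n$ is the expected number of liars, and $k\ge16\log_2m$. In the first row, $\alpha$ is bounded away from $1/2$.}
\label{tab:results}
\end{table}

\subsection{Our Contributions}

We call a mechanism \emph{incentive compatible} if it recommends a message to each strategic client, depending only on her own location, that is exactly optimal for her at every location profile. Her expected cost is taken over which of the other clients are strategic and over the coins of the mechanism. No prior on locations is involved.

Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) is that for $\alpha$ bounded below $1/2$, every metric space has an incentive compatible mechanism with ratio
\[
1+O\Big(\frac{(1+\sqrt k)\log m}{n}\Big),\qquad k=\alpha n .
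\]
Thus, with $40\%$ liars and polynomially many facilities, the ratio tends to $1$. For comparison, the price of anarchy of $GM^*$ with $40\%$ adversarially chosen liars tends to $9$. The improvement does not come from the random choice of liars alone. With random liars on a line, $GM^*$ still loses a factor $1+2\alpha$ in the equilibrium of \cite{GA26} (see Section~\ref{sec:line}).

In our mechanism every client reports her true location, and strategic clients add a \emph{flag} to their report. Two finalists are drawn from a distribution that favors good facilities and depends only slightly on each unflagged report. A runoff then decides between them, in which a flagged vote has weight $1-\alpha$ and an unflagged vote has weight $-\alpha$. Every client contributes zero in expectation, so the runoff is likely to be close \emph{at every profile}, even if all clients prefer the same finalist. Each vote therefore has influence of order $1/\sqrt k$, far more than the $1/n$ offered by a random dictatorship. This influence costs society almost nothing, because both finalists are good. A liar who drops her flag can bias the choice of finalists, but her weight in the runoff falls from $1-\alpha$ to at most $\alpha$. This deters her when $\alpha<1/2$.

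The runoff does not use the metric. For $\alpha<1/2$, it turns any $\eps$-differentially private algorithm with finitely many outcomes into an exactly incentive compatible mechanism, provided $\eps$ is a small enough multiple of $(1-2\alpha)/(1+\sqrt k)$ (Theorem~\ref{thm:blackbox}). Our facility location mechanism also tolerates an error $\delta$ in the rate $\alpha$, up to a small multiple of $1/\log(mn)$, at an extra cost of $O(\delta\log m)$. If the liars are chosen adversarially and behave arbitrarily, it still meets the price of anarchy bound of $GM^*$ with high probability, up to an additive term in the number of liars (Proposition~\ref{prop:robust}).

We then prove lower bounds for mechanisms with arbitrary message spaces. For $\alpha>1/2$, the ratio is at least $2\alpha(1-n^{-1/2})$ (Theorem~\ref{thm:threshold}), so the threshold is not an artifact of our construction. The excess cost of our mechanism is optimal up to a factor $O(\sqrt{\log m})$ when $k\ge16\log_2m$ (Theorem~\ref{thm:rate}). Two features of the model are also needed. An error $\delta$ in the rate forces a loss of order $\delta$ for large $n$ (Theorem~\ref{thm:delta}). Asking for dominant strategies forces a ratio of $1+2\alpha-o(1)$ in general metrics (Theorem~\ref{thm:dominant}).

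Finally, we settle line metrics for every known $\alpha$ (Theorem~\ref{thm:line}). There the ratio $\max\{1,2\alpha\}+O(\sqrt k/n)$ is attained in dominant strategies and without flags. For $\alpha\le1/2$ the mechanism is deterministic, and its dominant strategies form a strong equilibrium.

\subsection{Related Work}

Approximate mechanism design without money was introduced in \cite{PT13}; see \cite{CFLLW21} for a survey of facility location. With a given set of facilities on a line, the best strategyproof ratios are $3$ for deterministic and $2$ for randomized mechanisms \cite{FFG16}. The latter is the case $\alpha=1$ of our result for lines. The closest work to ours is \cite{GA26}, from which we take the division into truthful and strategic clients, the idea that liars on a line report their nearest facility, and a triangle inequality argument that converts additive bounds into ratios. Its guarantees hold for a worst-case set of liars and all equilibria, while our main guarantee holds for a random set of liars and the recommended equilibrium. Equilibria of metric voting rules with only strategic voters are studied in \cite{CGFN26}.

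Mixed populations of sincere and strategic agents have been studied in school choice \cite{PS08} and in mechanism design with money. Severinov and Deneckere \cite{SD06} let strategic buyers identify themselves with a ``password'', and our flag is this device. Saran \cite{Sar11} showed that a sufficiently large share of naive traders overcomes the Myerson--Satterthwaite impossibility, since their surplus can subsidize the strategic traders. Our result is similar in spirit, but there is no money to transfer. Berker et al.\ \cite{BCHLO26} measure how much extra voting weight compensates a voter for not manipulating. The influence $1/\sqrt n$ of a voter in a close election is classical \cite{AS00}. To our knowledge, the use of negative weights to create this influence at every profile is new, as is the resulting threshold.

McSherry and Talwar \cite{MT07} introduced the exponential mechanism, and observed that differential privacy \cite{DMNS06} gives \emph{approximate} truthfulness. Exact truthfulness without money has been obtained from it by restricting how agents may use the outcome \cite{NST12} or by verifying some reports \cite{FTZ15}. We use neither power. Mixing in a rarely used rule that rewards the truth is standard \cite{NST12,NP19}, and we use it only to absorb very unlikely events. The score in our exponential mechanism is of the inverse sensitivity type \cite{AD20}.

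\section{Preliminaries and Notation}

Let $\C=\{1,\dots,n\}$ be the set of clients, $n\ge2$. Client $i$ has location $x_i$ in a metric space with distance $d$. The space contains a set $\F$ of $m\ge2$ distinct facilities, in a fixed order (left to right on a line). We write $N(x)$ for the facility nearest to $x$, with ties going to the earliest one. The social cost of a facility is $\SC(A)=\sum_{i}d(x_i,A)$. We let $O$ be an optimal facility and $\OPT=\SC(O)$. Summing the triangle inequality over the clients gives
\begin{equation}\label{eq:tri}
n\cdot d(A,O)\le \SC(A)+\OPT .
\end{equation}

The designer knows two numbers $0\le\delta\le\alpha\le1$. An adversary chooses the locations together with probabilities $\alpha_i\in[\alpha-\delta,\alpha]$; we call this choice an \emph{instance}. Each client $i$ is then \emph{strategic} ($\sigma_i=1$) independently with probability $\alpha_i$, and \emph{truthful} ($\sigma_i=0$) otherwise. The case $\delta=0$ is that of a known rate. We write $k=\alpha n$.

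\begin{definition}
A mechanism gives each client a set of messages, which contains a \emph{plain report} of every location. It maps each profile of messages to a distribution over $\F$. It also specifies a \emph{recommended message} $\mu_i(x)$ for each client $i$ and location $x$. A truthful client sends the plain report $x_i$, and a strategic client is recommended to send $\mu_i(x_i)$.
\end{definition}

The mechanism does not see $\sigma$, and a strategic client may send any message, including any plain report.

\begin{definition}\label{def:ic}
A mechanism is \emph{incentive compatible} if, in every instance and for every client $i$, the message $\mu_i(x_i)$ minimizes the expected distance from $x_i$ to the outcome when the other strategic clients follow their recommendations. The expectation is over $(\sigma_j)_{j\ne i}$ and the coins of the mechanism. The mechanism has \emph{dominant strategies} if $\mu_i(x_i)$ is optimal against every fixed profile of other messages.
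\end{definition}

\begin{definition}
The \emph{ratio} of a mechanism is the least $\rho$ such that, in every instance, the expected social cost is at most $\rho\cdot\OPT$ when all strategic clients follow their recommendations.
\end{definition}

Since Definition~\ref{def:ic} applies to each instance separately, the recommendations form a Bayes--Nash equilibrium under any beliefs about the locations. If $\alpha=1$ and $\delta=0$, the induced map from locations to outcomes is strategyproof in the usual sense.

\begin{definition}
An algorithm that maps each finite collection $U$ of reports to a distribution $p_U$ over $\F$ is \emph{$\eps$-differentially private} if adding one report to $U$ changes each $p_U(A)$ by a factor in $[e^{-\eps},e^{\eps}]$.
\end{definition}

\section{General Metrics}\label{sec:general}

Throughout this section $\alpha<1/2$. We use the following parameters, whose constants we have not tried to optimize:
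\[
\lambda=1-2\alpha,\qquad R=1+\sqrt{\alpha n}+\delta n,\qquad W=300R,\qquad \eps=\frac{\lambda}{10W},\qquad \eta=\frac{\eps}{2}.
\]
A message is a location that is either plain or \emph{flagged}. The recommended message is the true location, flagged. We write $y_j$ for the location reported by client $j$, $J$ for the set of flagged clients, and $U$ for the remaining clients together with their reports.

For facilities $A$ and $B$, let $v_j(A,B)\in\{-1,0,1\}$ be the sign of $d(y_j,B)-d(y_j,A)$. The \emph{tally} of $A$ against $B$ is
\[
t(A,B)=(1-\alpha)\sum_{j\in J}v_j(A,B)-\alpha\sum_{j\in U}v_j(A,B),
\]
and $t_{-i}(A,B)$ is the same sum without client $i$. Let $\psi(t)$ be $t/(2W)$, truncated to $[-\frac12,\frac12]$.

\begin{mechanism}[Runoff with distribution $p$]\label{mech:runoff}
Draw finalists $A$ and $B$ independently from $p$. Choose $A$ with probability $\frac12+\psi(t(A,B))$, and $B$ otherwise.
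\end{mechanism}

A \emph{cut} for client $i$ is a partition $(G,H)$ of $\F$ in which $G=\{A:d(x_i,A)\le z\}$ for some $z$, and $G\neq\emptyset$. Expected distance is the integral of its tail probabilities. To prove incentive compatibility, it is therefore enough to show that for every cut, no deviation lowers the probability of an outcome in $H$. We first compare the options of client $i$ when all other messages are fixed.

\begin{lemma}\label{lem:runoff}
Fix a client $i$, a cut $(G,H)$ for $i$, and the other messages. Let $\ell$ be the probability of $H$ in the runoff with distribution $p$ when $i$ sends her recommended message.
\begin{enumerate}[(a)]
\item With the same $p$, every other flagged message gives $H$ probability at least $\ell$.
\item Let $q$ be a distribution with $e^{-\eps}p\le q\le e^{\eps}p$. Let $\ell'$ be the probability of $H$ in the runoff with distribution $q$ when $i$ sends some plain report. Then
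\[
\ell'-\ell\ \ge\sum_{A\in G,\,B\in H}p(A)p(B)\Big(\frac{\lambda}{W}\,\one\big[\,|t_{-i}(A,B)|\le W-1\,\big]-5\eps\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All sums below are over $A\in G$ and $B\in H$. The tally is antisymmetric and $\psi$ is odd, so the runoff with distribution $p$ gives $H$ probability
\[
p(H)^2+2\sum p(A)p(B)\Big(\frac12-\psi(t(A,B))\Big)=p(H)-2\sum p(A)p(B)\,\psi(t(A,B)).
\]
The recommended message adds $1-\alpha$ to every tally in this sum. No flagged message adds more, which proves (a).

A plain report adds at most $\alpha$ to each tally. Writing $t_{-i}$ for $t_{-i}(A,B)$, we get
\[
\ell'-\ell\ \ge\ q(H)-p(H)+2\sum p(A)p(B)\,\psi(t_{-i}+1-\alpha)-2\sum q(A)q(B)\,\psi(t_{-i}+\alpha).
\]
For the first difference we have
\[
q(H)-p(H)=\sum\big(p(A)q(B)-q(A)p(B)\big)\ge-(e^{\eps}-e^{-\eps})\sum p(A)p(B).
\]
Since $|2\psi|\le1$, replacing $q(A)q(B)$ by $p(A)p(B)$ in the last term changes that term by at most $(e^{2\eps}-1)\sum p(A)p(B)$. As $\eps\le1/10$, these two errors total at most $5\eps\sum p(A)p(B)$. Finally, $2\psi(t_{-i}+1-\alpha)-2\psi(t_{-i}+\alpha)$ is nonnegative, and equals $\lambda/W$ when $|t_{-i}|\le W-1$.
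\end{proof}

When the other clients follow their recommendations, $t_{-i}(A,B)=\sum_{j\ne i}(\sigma_j-\alpha)v_j(A,B)$, where the signs $v_j(A,B)$ are fixed by the instance. This sum is usually small. However, the finalists also depend on $\sigma$, so we need it to be small given that $A$ and $B$ are the finalists. The next lemma provides this.

\begin{lemma}\label{lem:tilt}
Fix an instance and a client $i$. Let $Z$ be a positive function of $(\sigma_j)_{j\ne i}$ that changes by a factor of at most $e^{2\eps}$ when one bit is flipped. Define a probability measure by $Q(\mathcal E)=\E[Z\one_{\mathcal E}]/\E Z$. Then:
\begin{enumerate}[(a)]
\item $Q(\mathcal E)\le\sqrt{2\Pr[\mathcal E]}$ for every event $\mathcal E$;
\item $Q\big(|t_{-i}(A,B)|>W-1\big)\le1/200$ for all $A,B\in\F$;
\item any given set of at most four clients other than $i$ is entirely truthful with $Q$-probability at least $1/25$.
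\end{enumerate}
\end{lemma}

\begin{proof}
Reveal the bits one at a time, and let $Z_s$ be the conditional expectation of $Z$ after $s$ steps. Given the past, $Z_s$ has two possible values, whose ratio is at most $e^{2\eps}$, and $Z_{s-1}$ lies between them. Its conditional variance is therefore at most $\alpha(e^{2\eps}-1)^2Z_{s-1}^2\le9\alpha\eps^2Z_{s-1}^2$. Hence $\E Z^2\le e^{9\alpha n\eps^2}(\E Z)^2\le2(\E Z)^2$, and (a) follows from the Cauchy--Schwarz inequality.

The tally has variance at most $\alpha n$, and its mean is at most $\delta n$ in absolute value. Its second moment is thus at most $R^2$, so $\Pr[|t_{-i}|>W-1]\le299^{-2}$. Now (b) follows from (a).

For (c), recall that $\alpha_j\le1/2$. Given all the other bits, the $Q$-probability that $\sigma_j=0$ is at least $1/(1+e^{2\eps})$, and $(1+e^{2\eps})^4\le25$.
\end{proof}

These two lemmas already give a general reduction. Neither of them uses the triangle inequality, so $d(x,A)$ may be any cost that a client of type $x$ has for an outcome $A$.

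\begin{theorem}\label{thm:blackbox}
Let $\alpha<1/2$, let $\F$ be any finite set of outcomes, and let the clients have arbitrary costs. If $U\mapsto p_U$ is $\eps$-differentially private, where $\eps=(1-2\alpha)/(3000R)$, then the runoff with distribution $p_U$ is incentive compatible.
\end{theorem}

\begin{proof}
Fix an instance, a client $i$ and a cut, and let $U$ consist of the truthful clients other than $i$. Flagged deviations leave $p_U$ unchanged, so Lemma~\ref{lem:runoff}(a) covers them. For a plain report $y$, apply Lemma~\ref{lem:runoff}(b) with $p=p_U$ and $q=p_{U+y}$, and take expectations. For each pair $(A,B)$, privacy implies that $Z=p_U(A)p_U(B)$ is either identically zero or satisfies the hypothesis of Lemma~\ref{lem:tilt}. The pair therefore contributes at least $\big(\frac{199}{200}\cdot\frac{\lambda}{W}-5\eps\big)\E Z\ge0$.
\end{proof}

We now return to metric spaces. A private algorithm cannot have a finite ratio: if all clients are on one facility then $\OPT=0$, yet it must sometimes output another facility. We will therefore discard facilities that are extremely bad, and show that the incentives survive.

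Let $cost_U(A)=\sum_{j\in U}d(y_j,A)$, and define
\begin{align*}
g_U(A)&=\max\Big\{0,\ \max_{B\ne A}\frac{cost_U(A)-cost_U(B)}{d(A,B)}\Big\},\\
S_U&=\big\{A\in\F:\ d(y_j,A)\le3\,d(y_j,N(y_l))\text{ for some }j,l\in U\big\}.
\end{align*}
The score $g_U(A)$ is the fractional number of extra reports at $A$ needed to make $A$ optimal for $U$. We call $S_U$ the \emph{safe set}, and we call the clients $j$ and $l$, who may coincide, \emph{witnesses} for $A$.

\begin{lemma}\label{lem:safe}
\begin{enumerate}[(a)]
\item We have $0\le g_U\le|U|$, and $g_U$ vanishes at a minimizer of $cost_U$. Adding a report to $U$ changes each $g_U(A)$ by at most $1$.
\item Adding a report to $U$ can only enlarge $S_U$, and $N(y_j)\in S_U$ for all $j\in U$.
\item If $U\ne\emptyset$ and $A\notin S_U$, then $g_U(A)\ge|U|/2$. In particular, $S_U$ contains a facility of score $0$.
\item If the reports in $U$ are true and $A\in S_U$, then $\SC(A)-\OPT\le10n\cdot\OPT$.
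\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $|d(y,A)-d(y,B)|\le d(A,B)$, and (b) is immediate. For (c), take any $l\in U$ and let $B=N(y_l)$. Every $j\in U$ has $d(y_j,A)>3d(y_j,B)$, and so
\[
d(y_j,A)-d(y_j,B)>\tfrac12\big(d(y_j,A)+d(y_j,B)\big)\ge\tfrac12d(A,B).
\]
Summing over $j$ gives (c). For (d), let $j$ and $l$ be witnesses for $A$. Since $d(N(x_l),O)\le2d(x_l,O)$, we have $d(x_j,N(x_l))\le3\,\OPT$. Hence $d(A,O)\le d(x_j,A)+d(x_j,O)\le10\,\OPT$, and $\SC(A)-\OPT\le n\cdot d(A,O)$.
\end{proof}

Let $p^0_U$ be the distribution on $\F$ proportional to $e^{-\eta g_U(A)}$. By Lemma~\ref{lem:safe}(a), it is $\eps$-differentially private, and its normalizing sum lies in $[1,m]$. For $U\ne\emptyset$, let $p_U$ be $p^0_U$ conditioned on $S_U$. Let $\theta=1/n^2$.

\begin{mechanism}\label{mech:main}
If $U=\emptyset$, choose $N(y_j)$ for a uniformly random client $j$. Otherwise, choose $N(y_j)$ with probability $\theta$ for each $j\in J$. With the remaining probability $1-\theta|J|$, hold the runoff with distribution $p_U$.
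\end{mechanism}

This mechanism is anonymous, and its probabilities are given by explicit formulas of size polynomial in $n$ and $m$.

\begin{theorem}\label{thm:main}
Let $\alpha<1/2$, and suppose that
\begin{equation}\label{eq:large}
\eta n\ge40\ln(mn),\qquad\text{where }\eta=\frac{1-2\alpha}{6000\,(1+\sqrt{\alpha n}+\delta n)}.
\end{equation}
Then, in every metric space, Mechanism~\ref{mech:main} is incentive compatible and has ratio at most
\[
1+\frac{48\ln m}{\eta n}+\frac{24}{n}\ =\ 1+O\Big(\frac{\log m}{1-2\alpha}\Big(\frac{1+\sqrt k}{n}+\delta\Big)\Big).
\]
\end{theorem}

\begin{proof}
Note that $\eta\le1/6000$, so \eqref{eq:large} implies $n\ge240000$.

\smallskip\noindent\emph{Incentive compatibility.}
Fix an instance, a client $i$, and a cut $(G,H)$ for $i$. Then $N(x_i)\in G$. A false flagged report changes neither $U$ nor the probability that any client is the dictator. It cannot help $i$ when she is the dictator, and by Lemma~\ref{lem:runoff}(a) it cannot help her in the runoff. It remains to consider a plain report $y$.

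Let $U$ be the random set of truthful clients other than $i$, and let $S^*$ be the safe set of all clients other than $i$, at their true locations. If $i$ follows her recommendation, the outcome is always in $S^*\cup\{N(x_i)\}$, by Lemma~\ref{lem:safe}(b). If $H\cap S^*=\emptyset$, then $H$ has probability zero and we are done. So assume that $H\cap S^*\ne\emptyset$.

Let $\mathcal E$ be the event $|U|\ge n/4$. Since $\E|U|\ge(n-1)/2$, Hoeffding's inequality gives $\Pr[\mathcal E^c]\le e^{-n/13}$. Fix a realization in $\mathcal E$, and let $q$ be $p^0_{U+y}$ conditioned on the \emph{old} safe set $S_U$. We compare the probabilities of $H$ in three runoffs:
\begin{itemize}[nosep]
\item $\ell$, with distribution $p_U$ and the recommended message of $i$;
\item $\ell'$, with distribution $q$ and the plain report $y$;
\item $\ell''$, with distribution $p_{U+y}$ and the plain report $y$.
\end{itemize}
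By Lemma~\ref{lem:safe}(a,c) and \eqref{eq:large}, each of $p^0_U$ and $p^0_{U+y}$ puts mass at most $me^{-\eta(n/8-1)}\le\theta/4$ outside $S_U$. As $S_U\subseteq S_{U+y}$, it follows that $p_{U+y}\ge(1-\theta/4)q$ pointwise. Hence $\ell''\ge(1-\theta/2)\ell'$.

Let $\omega=1-\theta(n-1-|U|)$, which lies in $[1-1/n,1]$. The runoff is held with probability $\omega$ if $i$ deviates, and with probability $\omega-\theta\le(1-\theta)\omega$ if she does not. The other dictators contribute equally in both cases, and $i$ as a dictator chooses a facility in $G$. Thus the deviation increases the probability of $H$ by at least
\begin{equation}\label{eq:gain}
(1-\theta/2)\,\E[\one_{\mathcal E}\,\omega\ell']-(1-\theta)\,\E[\one_{\mathcal E}\,\omega\ell]-e^{-n/13}.
\end{equation}

We claim that $\E[\one_{\mathcal E}\,\omega\ell']\ge\E[\one_{\mathcal E}\,\omega\ell]$. By Lemma~\ref{lem:safe}(a) we have $e^{-\eps}p_U\le q\le e^{\eps}p_U$, so Lemma~\ref{lem:runoff}(b) applies. Since $5\eps=\lambda/(2W)$, it suffices to show for each pair $(A,B)$ that
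\begin{equation}\label{eq:half}
\E\big[Y\,\one[\,|t_{-i}(A,B)|>W-1\,]\big]\le\tfrac12\E Y,\qquad\text{where }Y=\one_{\mathcal E}\,\omega\,p_U(A)p_U(B).
\end{equation}
If $A$ or $B$ is outside $S^*$, then $Y=0$. Otherwise, apply Lemma~\ref{lem:tilt} to $Z=p^0_U(A)p^0_U(B)$. Let $\mathcal E'$ be the event that $\mathcal E$ holds and $A,B\in S_U$. We have $Y=0$ outside $\mathcal E'$. On $\mathcal E'$ we have $Y/Z=\omega/p^0_U(S_U)^2\in[\frac23,\frac43]$. Fix witnesses for $A$ and $B$ in $S^*$. There are at most four of them, and $A,B\in S_U$ whenever they are all truthful. Parts (a) and (c) of Lemma~\ref{lem:tilt} give
\[
Q(\mathcal E')\ge\frac1{25}-\sqrt{2e^{-n/13}}\ge\frac1{50},
\]
so $\E Y\ge\frac23\cdot\frac1{50}\,\E Z$. By part (b), the left side of \eqref{eq:half} is at most $\frac43\cdot\frac1{200}\,\E Z$. This proves \eqref{eq:half} and the claim.

By the claim, \eqref{eq:gain} is at least $\frac\theta2\,\E[\one_{\mathcal E}\,\omega\ell]-e^{-n/13}$. Take $B\in H\cap S^*$ and fix its witnesses. With probability at least $\frac14-e^{-n/13}\ge\frac15$, they are truthful and $\mathcal E$ holds. In that case $\ell\ge p_U(B)^2\ge e^{-2\eta n}/m^2$. Using $\omega\ge5/6$ and \eqref{eq:large}, we obtain
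\[
\frac\theta2\,\E[\one_{\mathcal E}\,\omega\ell]\ \ge\ \frac{e^{-2\eta n}}{12m^2n^2}\ \ge\ e^{-3\eta n}\ \ge\ e^{-n/13}.
\]
So \eqref{eq:gain} is nonnegative, and the mechanism is incentive compatible.

\smallskip\noindent\emph{The ratio.}
Now all clients follow their recommendations, and $U$ is the set of all truthful clients. Call $\SC(A)-\OPT$ the \emph{excess} of $A$. The excess of $N(x_j)$ is at most $2n\cdot d(x_j,O)$. Hence the dictators chosen with probability $\theta$ contribute at most $\frac2n\OPT$ to the expected excess. The case $U=\emptyset$ contributes at most $2^{-n}\cdot2\,\OPT\le\frac2n\OPT$. The excess of the runoff winner is at most the sum of the excesses of the two finalists. It remains to bound the expected excess of one facility $A$ drawn from $p_U$, where we set $A=O$ if $U=\emptyset$.

For $B\ne O$, let $D_j(B)=(d(x_j,B)-d(x_j,O))/d(B,O)\in[-1,1]$, and let $D_j(O)=0$. Define
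\[
\Xi=\max_{B\in\F}\sum_j(\sigma_j-\alpha)D_j(B)\ge0,\qquad X=g_U(A)+\Xi .
\]
Then $(1-\alpha)\sum_jD_j(A)=\sum_{j\in U}D_j(A)+\sum_j(\sigma_j-\alpha)D_j(A)\le X$. With \eqref{eq:tri}, this gives
\[
\SC(A)-\OPT\le2X\cdot d(A,O)\le\frac{2X}{n}\big(\SC(A)+\OPT\big).
\]
If $X\le n/4$, the excess of $A$ is therefore at most $\frac{8X}{n}\OPT$. In all cases it is at most $10n\cdot\OPT$, by Lemma~\ref{lem:safe}(d).

Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E e^{\eta(\sigma_j-\alpha)D_j(B)}\le e^{\eta^2\alpha+\eta\delta}$. Thus $\E e^{\eta\Xi}\le me^{\eta^2\alpha n+\eta\delta n}\le2m$. Also $\E[e^{\eta g_U(A)}\mid\sigma]\le m$, because $S_U$ contains a facility of score $0$ when $U\ne\emptyset$. So $\E e^{\eta X}\le2m^2$. Jensen's inequality gives $\E X\le3\ln m/\eta$. Markov's inequality and \eqref{eq:large} give $\Pr[X>n/4]\le n^{-2}$. The expected excess of a finalist is thus at most $\big(\frac{24\ln m}{\eta n}+\frac{10}{n}\big)\OPT$, and adding the contributions completes the proof.
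\end{proof}

When the rate is known, condition \eqref{eq:large} can be dropped.

\begin{corollary}\label{cor:main}
Let $\delta=0$ and $\alpha\le\alpha_0<1/2$. For all $n$ and $m$, every metric space has an incentive compatible mechanism with ratio $1+O((1+\sqrt k)\log m/n)$. The constant depends only on $\alpha_0$.
\end{corollary}

\begin{proof}
If \eqref{eq:large} holds, use Theorem~\ref{thm:main}. Otherwise $R\ln(mn)/n$ is bounded below by a positive constant. Since $R\ln n/n\le(1+\sqrt n)\ln n/n$ tends to $0$, and $R\ln m/n\ge\ln2/n$, the quantity $R\ln m/n$ is also bounded below by a positive constant. We may then use a random dictatorship, whose ratio is at most $3$.
\end{proof}

For general bounded costs, no safe set is needed. The next corollary covers, for example, opening several facilities in a space of diameter $1$, with $m$ the number of feasible sets of facilities.

\begin{corollary}
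Let $\alpha<1/2$, and suppose that the clients have arbitrary costs in $[0,1]$ for $m$ outcomes. There is an incentive compatible mechanism with expected social cost at most $\OPT+O(R\log m/(1-2\alpha))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:blackbox} with $p_U(A)$ proportional to $e^{-\eta g_U(A)}$, where now $g_U=cost_U-\min cost_U$. Define $X$ as in the proof of Theorem~\ref{thm:main}, with $D_j(B)=d(x_j,B)-d(x_j,O)$. The same computation shows that a finalist has excess at most $2X$, and that $\E X\le3\ln m/\eta$.
\end{proof}

We do not claim that the recommended equilibrium of Mechanism~\ref{mech:main} is unique. However, the mechanism keeps essentially the guarantee of $GM^*$ under any behavior of the liars, including collusion.

\begin{proposition}\label{prop:robust}
Let $\Gamma=\ln(2mn)/\eta$. Suppose that an arbitrary set $L$ of clients with $2|L|+\Gamma<n$ sends arbitrary messages, and that the other clients are truthful. With probability at least $1-2/n$, the outcome of Mechanism~\ref{mech:main} has social cost at most $\frac{n+2|L|+\Gamma}{n-2|L|-\Gamma}\,\OPT$.
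\end{proposition}

\begin{proof}
A dictator is used with probability at most $1/n$. Each finalist has score above $\Gamma$ with probability at most $me^{-\eta\Gamma}=1/(2n)$. If none of these events occurs, the outcome $A$ satisfies $cost_U(A)-cost_U(O)\le\Gamma\, d(A,O)$. Deleting the reports of $L$ and inserting the true locations of $L$ raises the left side by at most $2|L|\,d(A,O)$. Now apply \eqref{eq:tri} and rearrange.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for randomized mechanisms with arbitrary message spaces. We begin with two facilities, at $-1$ and $+1$ on a line, and clients in $[-1,1]$. A client at $x$ has cost $1-xz$ for the outcome $z\in\{-1,+1\}$.

A \emph{population} $\mathcal D$ is a finitely supported distribution of locations, together with a probability in $[\alpha-\delta,\alpha]$ of being strategic at each location. For a given mechanism, let $\bar z(\mathcal D)$ be the expected outcome when the clients are drawn independently from $\mathcal D$.

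\begin{lemma}\label{lem:two}
Let $0\le a<1$. Suppose that the mean location is at most $-a$ in $\mathcal D_0$ and at least $a$ in $\mathcal D_1$, but $\bar z(\mathcal D_0)\ge\bar z(\mathcal D_1)$. Then the mechanism has ratio at least $(1-n^{-1/2})/(1-a)$.
\end{lemma}

\begin{proof}
Either $\bar z(\mathcal D_0)\ge0$ or $\bar z(\mathcal D_1)\le0$. By symmetry assume the former, and draw the clients from $\mathcal D_0$. Let $X=\sum_ix_i$, so that $\SC(z)=n-zX$. We have $\E[zX]\le\E z\cdot\E X+\E|X-\E X|\le\sqrt n$. The expected cost of the mechanism is thus at least $n-\sqrt n$, while $\E\,\OPT\le\E\,\SC(-1)\le(1-a)n$.
\end{proof}

We apply this lemma to clients who are almost indifferent. Let $\gamma>0$ be small. Fix a client $j$, and fix the locations and probabilities of all the others. Let $f(y)$ be the expected outcome when $j$ sends the message $y$. Incentive compatibility at the locations $-\gamma$ and $\gamma$ says that
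\begin{equation}\label{eq:range}
f(\mu_j(-\gamma))\le f(y)\le f(\mu_j(\gamma))\qquad\text{for every message }y.
\end{equation}

\begin{theorem}\label{thm:threshold}
If $\alpha>1/2$, then every incentive compatible mechanism has ratio at least $2\alpha(1-n^{-1/2})$, even for $\delta=0$ and two facilities on a line.
\end{theorem}

\begin{proof}
Let $a=1-\frac1{2\alpha}$. In $\mathcal D_0$, a client is at $-1$ with probability $a$ and at $\gamma$ otherwise. Let $\mathcal D_1$ be its mirror image. A client $j$ drawn from $\mathcal D_0$ is strategic and located at $\gamma$ with probability $\alpha(1-a)=\frac12$. Her expected value of $f$ is therefore at least the midpoint of the range in \eqref{eq:range}. Under $\mathcal D_1$, it is at most the midpoint. Switching the clients from $\mathcal D_0$ to $\mathcal D_1$ one at a time shows that $\bar z(\mathcal D_0)\ge\bar z(\mathcal D_1)$. Apply Lemma~\ref{lem:two} with $a-\gamma$ in place of $a$, and let $\gamma\to0$.
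\end{proof}

The same argument shows that the designer has to know the rate approximately.

\begin{theorem}\label{thm:delta}
For $0<\delta\le\alpha$, every incentive compatible mechanism has ratio at least $(1+\delta/4)(1-n^{-1/2})$, even for two facilities on a line.
\end{theorem}

\begin{proof}
In $\mathcal D_0$, a client is at $-1$ with probability $\delta/2$, at $+1$ with probability $\delta/4$, and at $-\gamma$ otherwise. At each location she is strategic with probability $\alpha-\delta$. Form $\mathcal D_1$ by replacing every client at $-1$ with a strategic client at $-\gamma$. This raises the probability of being strategic at $-\gamma$ by at most $(\delta/2)/(1-\delta/4)\le\delta$, so $\mathcal D_1$ is a population. By \eqref{eq:range}, switching one client from $\mathcal D_0$ to $\mathcal D_1$ cannot increase the expected outcome. Hence $\bar z(\mathcal D_0)\ge\bar z(\mathcal D_1)$. Apply Lemma~\ref{lem:two} with $a=\delta/4-\gamma$, and let $\gamma\to0$.
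\end{proof}

For the next two bounds, let $\mathcal X_m$ be $\mathbb R^m$ with the $\ell_\infty$ distance, with coordinates indexed by $\F$. Facility $A$ is the point that is $0$ in coordinate $A$ and $2$ elsewhere, so any two facilities are at distance $2$. For $u\in[-1,1]^{\F}$, the point $x(u)=(2-u(A))_{A\in\F}$ is at distance exactly $2-u(A)$ from each facility $A$.

\begin{theorem}\label{thm:rate}
Let $\delta=0$, $r=\lfloor\log_2m\rfloor$, and $k=\alpha n\ge16r$. Every incentive compatible mechanism on $\mathcal X_m$ has ratio at least $1+\sqrt{kr}/(32n)$. For $m=2$, the same bound holds on a line.
\end{theorem}

\begin{proof}
Label the facilities with vectors in $\{-1,1\}^r$, using every label. For each client $i$, independently choose a uniformly random coordinate and a uniformly random sign. Let $u_i(A)$ be that sign times that coordinate of the label of $A$. Independently, let $\xi_i=1$ with probability $\alpha/16$, and $\xi_i=0$ otherwise. Place $i$ at $x(u_i)$ if $\xi_i=1$, and at $x(\gamma u_i)$ if $\xi_i=0$. Let $A$ be the outcome.

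Condition on $u_i$ and on the other locations, which are independent of $(\xi_i,\sigma_i)$. At either of her two locations, the recommended message of $i$ maximizes $\E\,u_i(A)$ over all messages. Hence $\E[u_i(A)\mid\xi_i=1]\le\E[u_i(A)\mid\sigma_i=1]$. Summing over $i$ gives
\begin{equation}\label{eq:bias}
\E\sum_i\xi_iu_i(A)\ \le\ \frac1{16}\,\E\sum_i\sigma_iu_i(A)\ \le\ \frac1{16}\Phi(\alpha).
\end{equation}
Here $\Phi(\pi)=\E\max_B\sum_i\zeta_iu_i(B)$, where the $\zeta_i$ are independent bits of mean $\pi$.

The maximum can be taken separately in each coordinate. So $\Phi(\pi)=r\,\E|Y|$, where $Y$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, and $\E Y^2=s=\pi n/r$. Thus $\E|Y|\le\sqrt s$. If $s\ge1$, then $\E Y^4\le s+3s^2\le4s^2$, and H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt s/2$. It follows that $\Phi(\alpha)\le\sqrt{kr}$ and $\Phi(\alpha/16)\ge\sqrt{kr}/8$.

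Every facility $B$ has social cost within $\gamma n$ of $2n-\sum_i\xi_iu_i(B)$. By \eqref{eq:bias},
\[
\E[\SC(A)-\OPT]\ \ge\ \Phi(\alpha/16)-\frac{\Phi(\alpha)}{16}-2\gamma n\ \ge\ \frac{\sqrt{kr}}{16}-2\gamma n .
\]
Since $\E\,\OPT\le2n$, letting $\gamma\to0$ proves the bound. For $m=2$, put the facilities at $\pm1$ on a line and the clients at $\pm1$ or $\pm\gamma$. This lowers every client--facility distance by $1$, and the argument is unchanged.
\end{proof}

Finally, we show that the expectation over $\sigma$ in Definition~\ref{def:ic} is needed in general metrics. We use Hylland's cardinal version \cite{Hyl80,DPS07} of Gibbard's theorem \cite{Gib77}. Suppose that there are at least three alternatives, and that each agent may have any utility function with minimum $0$, maximum $1$, and a unique best alternative. Suppose that a randomized rule is strategyproof in expected utility, and chooses an alternative with certainty whenever it is best for everyone. The theorem states that the rule is then a random dictatorship: it chooses the best alternative of agent $i$ with a fixed probability $w_i$. Such theorems are a known route to the bound $3-2/n$ for $\alpha=1$; see, e.g., \cite{MAMR11}.

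\begin{theorem}\label{thm:dominant}
Let $\alpha>0$ and $\delta=0$. Every mechanism with dominant strategies on $\mathcal X_3$ has ratio at least $1+2\alpha(1-1/n)$.
\end{theorem}

\begin{proof}
Assume that the ratio is finite. Consider the rule that maps utilities $(u_1,\dots,u_n)$ to the outcome on the messages $\mu_i(x(u_i))$. It is strategyproof. If all clients are on a facility $A$, then $\OPT=0$, so the messages $\mu_i(A)$ must give $A$ with certainty. Replace them one at a time by $\mu_i(x(u_i))$, where $A$ is best for every $u_i$. By dominance, the outcome remains $A$. The rule is therefore a random dictatorship. Choose $i$ with $w_i\ge1/n$.

Name the facilities $A,B,C$. Put client $i$ at $x(1,1-\gamma,0)$ and all other clients on $B$, so that $\OPT\le1+\gamma$. Suppose that $i$ is strategic. For $j\neq i$, the message $\mu_j(x(0,1,0))$ always maximizes the probability of $B$. When all clients $j\ne i$ send these messages, that probability is $1-w_i$. Hence it is at most $1-1/n$ whatever they send. The facilities $A$ and $C$ have social cost at least $2n-1$, and $B$ has social cost at least $1$. The expected cost is thus at least $1+\alpha(2n-2)/n$. Let $\gamma\to0$.
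\end{proof}

\section{Line Metrics}\label{sec:line}

In this section $\delta=0$, and $\alpha\in[0,1]$ is arbitrary. We match Theorem~\ref{thm:threshold} on a line, using plain reports only. The recommended message is the nearest facility, $\mu_i(x)=N(x)$, as in the strong equilibrium of \cite{GA26}.

With these reports, $GM^*$ loses a constant factor even for random liars. To see this, put facilities at $\pm1$, a fraction $a<\alpha/(1+\alpha)$ of the clients at $-1$, and the rest just to the right of $0$. About $\alpha(1-a)n>an$ clients report $+1$, so $GM^*$ chooses $+1$ with high probability. Its ratio approaches $(1+a)/(1-a)$, which can be arbitrarily close to $1+2\alpha$. Our mechanism corrects for this by subtracting from each report the exaggeration that a liar at that location would have added.

Let the facilities be $A_1<\dots<A_m$. For each gap $e\in\{1,\dots,m-1\}$, let $\Delta_e=A_{e+1}-A_e$ and
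\[
v_e(x)=\frac{d(x,A_e)-d(x,A_{e+1})}{\Delta_e}\in[-1,1].
\]
Let $\operatorname{sgn}v$ be $1$ for $v>0$, and $-1$ otherwise. Define
\[
\hat\alpha=\min\{\alpha,\tfrac12\},\qquad\beta=\max\{0,2\alpha-1\},\qquad h(v)=\frac{v-\hat\alpha\operatorname{sgn}v}{1-\hat\alpha}.
\]
We have $h(\pm1)=\pm1$, and $|h|\le1$ because $\hat\alpha\le1/2$. For any location $y$, the sequence $v_1(y),v_2(y),\dots$ consists of $1$'s, then at most one other value, then $-1$'s. So $h(v_e(y))$ is nonincreasing in $e$.

\begin{mechanism}\label{mech:line}
Given reports $y_1,\dots,y_n$, let $s_e=\frac1n\sum_jh(v_e(y_j))$, so that $s_1\ge\dots\ge s_{m-1}$. Draw $\tau$ uniformly from $[-\frac{\beta}{1+\beta},\frac{\beta}{1+\beta}]$. Choose the facility that lies to the right of exactly those gaps $e$ with $s_e>\tau$.
\end{mechanism}

\begin{theorem}\label{thm:line}
On a line with $\delta=0$, Mechanism~\ref{mech:line} has dominant strategies, and its ratio is at most $\max\{1,2\alpha\}+64\sqrt k/n$. It is deterministic for $\alpha\le1/2$.
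\end{theorem}

\begin{proof}
For $\alpha\le1/2$ we have $\tau=0$. For any fixed $\tau$, the cost of a client at $x$ is
\[
d(x,A_1)-\sum_e\Delta_e\,v_e(x)\,\one[s_e>\tau].
\]
The report $N(x)$ has $h(v_e(N(x)))=\operatorname{sgn}v_e(x)$ for every $e$. Since $|h|\le1$, it maximizes every term of the sum, and so it is dominant.

For the ratio, define $b_e=-\frac1n\sum_jv_e(x_j)$ for a gap to the right of $O$, and $b_e=\frac1n\sum_jv_e(x_j)$ for a gap to its left. Let $P_e$ be the probability that gap $e$ separates the outcome from $O$. The expected excess is $n\sum_e\Delta_eb_eP_e$. Counting the part of each gap that each client crosses to reach $O$ gives $\OPT\ge n\sum_e\Delta_e(1-b_e)/2$. With $\nu=2\sqrt k/n$, it is therefore enough to prove that
\begin{equation}\label{eq:gap}
b_eP_e\le(\beta+32\nu)\,\frac{1-b_e}{2}.
\end{equation}
We treat a gap to the right of $O$, drop the index $e$, and use $P\le\Pr[s\ge\tau]$. The argument works with either value of $\operatorname{sgn}0$, so by reflection it also covers the gaps to the left.

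Write $v_j=v_e(x_j)$. The contribution of client $j$ to $ns$ is $\operatorname{sgn}v_j$ if she is strategic, and $h(v_j)$ otherwise. Both values are at most $1+2v_j$. This is clear for $v_j\ge0$, and for $v_j<0$ it follows from $h(v_j)=-1+(1+v_j)/(1-\hat\alpha)$. Hence $s\le1-2b$. Since $\tau\ge-1/2$, we have $P=0$ when $b>3/4$. So we may assume that $0<b\le3/4$. Then $(1-b)/2\ge1/8$, and \eqref{eq:gap} will follow from
\begin{equation}\label{eq:gap2}
bP\le\beta\,\frac{1-b}2+4\nu .
\end{equation}

The contribution of $j$ has variance at most $4\alpha$. Its mean is $\beta\operatorname{sgn}v_j+(1-\beta)v_j\le\beta+(1+\beta)v_j$. Therefore
\[
\E|s-\E s|\le\nu,\qquad\E s\le\bar s:=\beta-(1+\beta)b .
\]
First suppose that $b>4\beta$, which always holds when $\alpha\le1/2$. Since $\tau\ge-\beta$, the event $s\ge\tau$ requires $s-\E s\ge b-2\beta>b/2$. Markov's inequality gives $bP\le2\nu$.

Now suppose that $b\le4\beta$. The distribution function $\varphi(z)$ of $\tau$ is $\frac12+\frac{1+\beta}{2\beta}z$, truncated to $[0,1]$. It is nondecreasing and $(1/\beta)$-Lipschitz, so $bP\le b\,\E\varphi(s)\le b\,\varphi(\bar s)+4\nu$. A direct computation gives
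\[
\beta\,\frac{1-b}{2}-b\Big(\frac12+\frac{1+\beta}{2\beta}\,\bar s\Big)=\frac{\bar s^2}{2\beta}\ge0 .
\]
Thus $b\,\varphi(\bar s)\le\beta(1-b)/2$, which proves \eqref{eq:gap2}.
\end{proof}

Together with Theorems~\ref{thm:threshold} and~\ref{thm:rate}, this gives the last two rows of Table~\ref{tab:results}. For $\alpha\le1/2$, the guarantee also survives collusion by fully informed liars. Recall that a profile is a \emph{strong equilibrium} if no group of strategic clients can change its reports so that every member is strictly better off.

\begin{theorem}\label{thm:strong}
Let $\alpha\le1/2$. For every set of strategic clients, the recommended reports form a strong equilibrium of Mechanism~\ref{mech:line}. If no client is at the midpoint of a gap, then every strong equilibrium has the same outcome.
\end{theorem}

\begin{proof}
Let $A_z$ be the outcome of the recommended reports. Suppose that a group moves the outcome to the right. Then $s_z$ increases, so some member had been contributing $-1$ to it. That member has $v_z(x_j)\le0$, and hence weakly prefers $A_z$ to every facility on its right. Similarly, a move to the left needs a member with $v_{z-1}(x_j)>0$, who loses from it. This proves the first claim.

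For the second claim, consider reports with outcome $A_e$, where $e<z$; the case $e>z$ is symmetric. Here $s_e\le0$, whereas the recommended reports give $s_e>0$. Let all strategic clients with $v_e(x_j)>0$ now report $A_{e+1}$. Every client then contributes to $s_e$ at least her recommended amount, so $s_e>0$. In particular, this group is nonempty. Its members contribute $-1$ to all later gaps, whose scores therefore remain nonpositive. The outcome becomes $A_{e+1}$, which every member strictly prefers. So the original reports were not a strong equilibrium.
\end{proof}

\section{Conclusion}

We showed that when clients are strategic independently at a known rate below one half, and $\log m=o(\sqrt n)$, exact incentive compatibility costs a vanishing fraction of the optimum in every metric space. Above one half, the loss is bounded away from zero. The mechanism uses the truthful clients twice: their reports identify good facilities, and their negatively weighted votes keep the runoff close. As in \cite{GA26}, their truthfulness is an assumption about behavior, since a truthful client could gain by flagging her report.

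Several questions remain open. In general metrics, our bounds for $\alpha<1/2$ differ by a factor $\sqrt{\log m}$ in the excess cost. We also do not determine the best ratio there for $1/2\le\alpha<1$, where its limit lies between $2\alpha$ and $3$. It would be interesting to know whether it jumps at the threshold when $m$ is large. Finally, on a line we obtained near-optimality for all strong equilibria in the absence of ties. In general metrics we proved it only for the recommended equilibrium, and we do not know whether a natural mechanism can make every equilibrium nearly optimal.

\end{document}
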